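# Quickest Detection of Weak Changes in Heavy-Tailed High-Dimensional Regression via Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study quickest detection in regression when the noise is only known to be a martingale difference sequence with a given variance bound. The model is either linear, with known design covariance and bounded kurtosis, or nonlinear, with a known design law and a bounded change. The dimension and the class of changes are arbitrary. We convert any stopping rule for Gaussian white noise into a regression rule with the same guarantee on the average run length. If the change is small relative to the noise and the delay is small relative to the run length, the delay grows by a factor of at most $1+o(1)$. A matching converse shows that, in this regime, the two problems have the same first-order minimax delay. Sharp constants for dense and sparse changes follow. The construction is not claimed to be computationally efficient.**

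## I. Introduction

In this paper, we ask how quickly a change in a predictive model can be detected when little is known about the distribution of the data. Xu, Yu and Mei [1] monitor a sparse linear model with Gaussian design and Gaussian noise by inserting a gradient descent estimate into a CUSUM statistic. Their stated motivation is to reach more complicated predictive models. Two obstacles stand in the way. The false alarm guarantee rests on a correct likelihood, and each new class of models needs its own estimator and its own optimality proof.

We remove both obstacles for weak changes by a single reduction. To be specific, suppose that

$$y_t=f(x_t)\mathbf 1\{t>\nu\}+e_t, \tag{1}$$

where $\nu$ is the change point and $f$ belongs to a given class, such as sparse linear functions or neural networks with bounded output. The noise has conditional variance at most one. It may be heavy-tailed, heteroscedastic and dependent on the past. Under the design conditions of Section II, we compare (1) with the problem of detecting the drift $f$ in Gaussian white noise, and prove the following.

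1) Every white noise rule has a counterpart for (1) with the same guarantee on the average run length (ARL). For weak changes, its delay is no larger to first order, simultaneously for all $f$ whose delay is small compared with the ARL (Theorem 4.3).
2) In the same regime, every rule for (1) has such a counterpart in white noise (Theorem 4.4). The two minimax delays are therefore asymptotically equal (Corollary 4.5).

The constants depend on neither the dimension nor the class. The dimension may exceed the delay by any amount, and the ARL may be exponentially large, so this is not a central limit approximation.

Recent first-order optimality results treat generalized linear models of fixed dimension [2] and bounded scalar means [3]. Chan [4] found sharp high-dimensional constants for independent Gaussian streams. Under heavy tails, offline change detection is studied for high-dimensional means in [5] and for regression in [6], and online delays for a univariate mean are characterized up to logarithmic factors in [7]. In mean estimation, two moments give the Gaussian constant in one dimension [8] and the Gaussian rate in general dimension [9]. The classical equivalence between regression and white noise [10] needs smoothness and a specified noise law. We know of no earlier result that attains the Gaussian detection constant for a general class under moment conditions alone.

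Our main tool is a recursion that applies stochastic gradient steps to the *power function* of a Gaussian test. Its analysis uses two familiar facts. Second moments of multi-affine polynomials depend only on two moments of their inputs, as in [11] (see also [12] on universality for low-degree tests). Also, the Gaussian and Poisson chaos expansions share one Fock space [13]. We further borrow the window argument of Lai [14], the smoothing of tests from [15], and the chi-square comparison of channels from [16].

Section II sets up the problem and Section III constructs the rule. Section IV states the main results, Section V evaluates two examples, and Section VI gives the proofs.

## II. Problem Formulation and Background

### A. Mathematical Formulation

In (1), the known pre-change regression function has been subtracted and the known variance bound has been scaled to one. Batches of observations, as in [1], can be read one row at a time. With $\mathscr F_t$ denoting the past up to time $t$, we assume

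$$\mathsf E[e_t\mid\mathscr F_{t-1},x_t]=0,\qquad \mathsf E[e_t^2\mid\mathscr F_{t-1},x_t]\le1. \tag{2}$$

We consider two models. In each, the class of changes is arbitrary apart from a size bound $R$.

**Model L (linear).** Here $f(x)=x^\top\beta$ with $\beta\in\mathbb R^p$ and $\beta^\top\Sigma\beta\le R^2$. For a known invertible $\Sigma$ and a known $K\ge3$,

$$\mathsf E[x_tx_t^\top\mid\mathscr F_{t-1}]=\Sigma,\qquad \mathsf E[(v^\top x_t)^4\mid\mathscr F_{t-1}]\le K(v^\top\Sigma v)^2\quad\text{for all }v.$$

Set $Z_t=y_t\Sigma^{-1/2}x_t$, $\theta=\Sigma^{1/2}\beta$ and $\omega=1+KR^2$.

**Model N (nonlinear).** Here $|f|\le R$, and $x_t$ is independent of $\mathscr F_{t-1}$ with a known law $P_X$. Let $(\psi_j)$ be a finite or countable orthonormal basis of $L^2(P_X)$. Set $Z_t=(y_t\psi_j(x_t))_j$, $\theta=(\langle f,\psi_j\rangle)_j$ and $\omega=1+R^2$.

In both models, $Z_t$ is the negative gradient of half the squared loss at the pre-change model, in orthonormal coordinates. By (2) and the Cauchy–Schwarz inequality, for every finitely supported $v$,

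$$\mathsf E[Z_t\mid\mathscr F_{t-1}]=\theta\,\mathbf 1\{t>\nu\},\qquad \mathsf E[\langle v,Z_t\rangle^2\mid\mathscr F_{t-1}]\le\omega\|v\|^2. \tag{3}$$

Our upper bound uses only (3), with any known $\omega\ge1$. Let $\Theta$ be the set of possible $\theta$. Note that (3) forces $\|\theta\|^2\le\omega$.

A stopping time $T$ has *ARL at least $\gamma$* if $\mathsf E_\infty T\ge\gamma$ under every admissible law without a change. Following [17], its delay is

$$D_\theta(T)=\sup\mathsf E_\nu[T-\nu\mid T>\nu], \tag{4}$$

where the supremum runs over $\nu\ge0$ and all admissible laws with change $\theta$. Let $D^*(\Theta,\gamma)$ be the infimum of $\sup_{\theta\in\Theta}D_\theta(T)$ over rules with ARL at least $\gamma$.

### B. Review of the White Noise Model

In the white noise model one observes

$$W_u=(u-\nu)^+\theta+B_u,\qquad u\ge0,$$

where the coordinates of $B$ are independent standard Brownian motions. For a stopping rule $\tau$, write $d(\theta)$ for the analogue of (4). Write $d^*(\Theta,\gamma)$ for the minimax delay.

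A *test of duration $u$* is a $[0,1]$-valued function of the data on an interval of length $u$ with constant drift. By sufficiency, it may be taken to be a function $\varphi$ of $W_u\sim N(u\theta,uI)$. Its *power function* is $F(\theta)=\mathsf E_\theta\varphi$, and its *level* is $F(0)$. In finite dimension, $F$ is smooth.

For a standard Gaussian vector $G$, let $O_rg(x)=\mathsf Eg(rx+\sqrt{1-r^2}\,G)$. We use the inequalities of Nelson [18] and Borell [19]. Under the standard Gaussian measure in any dimension,

$$\|O_rg\|_{1+r^{-2}}\le\|g\|_2,\qquad 0<r<1, \tag{5}$$

$$\mathsf E(O_rg)^{-\kappa}\le\frac1{\mathsf Eg^\kappa},\qquad g\ge0,\quad 0<\kappa<1,\quad r^2=\frac{1-\kappa}{1+\kappa}. \tag{6}$$

## III. Quickest Detection via Power Function Updates

The input is any white noise rule $\tau$ with ARL at least $\gamma$ and delays $d(\theta)$. Our stopping time $T_{\mathrm{PF}}$ has three components: the power functions, the monitoring statistics and the candidate change points.

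We describe it for $\omega=1$. In general, replace $Z_t$ by $Z_t/\sqrt\omega$. By Brownian scaling, $\tau$ yields a rule with ARL at least $\omega\gamma$ and delay $\omega d(\theta)$ at the drift $\theta/\sqrt\omega$, and we use that rule as the input.

### A. Power Functions

Fix an accuracy $\delta\in(0,1/20]$ and a small constant $c=c(\delta)$. Let $\mathcal S$ be the set of integer powers of $1+\delta$ in $[\delta^{-3},c\gamma]$.

For each scale $u\in\mathcal S$, we restrict $\tau$ to a window of length $u$, smooth the resulting test and threshold it. Lemmas 6.1 and 6.2 give the details. The outcome is a test of duration $u'=(1+\delta)u$ that depends on finitely many coordinates. Its power function satisfies

$$F^u(0)\le C_\delta(u/\gamma)^{1+\delta/2},\qquad F^u(\theta)\ge1-\delta\ \text{ if }\ d(\theta)\le\frac u{1+\delta}. \tag{7}$$

### B. Monitoring Statistics

For a candidate change point $k$, start from $F_0=F^u$ and update the whole function by

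$$F_i=F_{i-1}+\frac1{u'}\langle Z_{k+i},\nabla F_{i-1}\rangle. \tag{8}$$

After $n_u=\lceil(1+\delta)u'\rceil$ steps, form

$$S_{u,k}=\sum_{i=0}^{n_u}w_i(u')F_i(0),\qquad w_i(v)=\frac{e^{-v}v^i}{i!}. \tag{9}$$

### C. Candidate Change Points

At scale $u$, the candidates are the nonnegative multiples of $h_u=\lceil\delta u\rceil$. We stop at

$$T_{\mathrm{PF}}=\min\{k+n_u:\ u\in\mathcal S,\ k\in\{0,h_u,2h_u,\dots\},\ S_{u,k}\ge1/2\}.$$

**Algorithm 1** Quickest detection via power function updates.

```
Construct the power functions F^u from the white noise rule.
for t = 1, 2, ... do
    For each scale u such that h_u divides t-1, open a block with F^u.
    Observe (y_t, x_t) and compute Z_t.
    Apply update (8) to every open block.
    Close each block that has received its n_u observations.
    If a block just closed has statistic (9) at least 1/2, raise an alarm.
end for
```

## IV. Theoretical Properties

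We first give the false alarm guarantee, which bounds the whole run length distribution.

**Lemma 4.1:** If $c$ is small enough in terms of $\delta$ alone, then under every no-change law satisfying (3),

$$\mathsf P_\infty(T_{\mathrm{PF}}\le n)\le\frac n{2\gamma}\quad\text{for all }n>0. \tag{10}$$

In particular, $\mathsf E_\infty T_{\mathrm{PF}}\ge\gamma$.

The next lemma is the key to both the false alarm and the delay analysis. It bounds the *mean squared errors* of the recursion by the *error probabilities* of the Gaussian test. Chebyshev's inequality then preserves even exponentially small errors.

**Lemma 4.2:** Let $F$ be the power function of any finite-dimensional test of duration $u$. Suppose that

$$\mathsf E[Z_i\mid\mathscr F_{i-1}]=\theta,\qquad \mathsf E[Z_iZ_i^\top\mid\mathscr F_{i-1}]\preceq I\qquad\text{for all }i\ge1.$$

Define $F_0=F$ and $F_i=F_{i-1}+u^{-1}\langle Z_i,\nabla F_{i-1}\rangle$. Then

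$$\sum_{i\ge0}w_i(u)\,\mathsf E[F_i(0)^2]\le F(\theta),\qquad \sum_{i\ge0}w_i(u)\,\mathsf E[(1-F_i(0))^2]\le1-F(\theta).$$

The same bounds hold conditionally on $\mathscr F_0$.

We now state the main results. The constants $C_\varepsilon$ and $R_\varepsilon$ depend only on $\varepsilon\in(0,1)$.

**Theorem 4.3:** Assume (3). Let $\tau$ be any white noise rule with ARL at least $\gamma$ and delays $d(\theta)$. For a suitable $\delta=\delta(\varepsilon)$, the rule $T_{\mathrm{PF}}$ has ARL at least $\gamma$ and

$$D_\theta(T_{\mathrm{PF}})\le(1+\varepsilon)\,\omega\,d(\theta)+C_\varepsilon$$

for every $\theta\in\Theta$ with $d(\theta)+1\le\gamma/C_\varepsilon$.

**Theorem 4.4:** Consider Model L or Model N with $R\le R_\varepsilon$. For every rule $T$ with ARL at least $\gamma$, there is a white noise rule with ARL at least $\gamma$ and

$$d(\theta)\le(1+\varepsilon)D_\theta(T)+C_\varepsilon$$

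for every $\theta\in\Theta$ with $D_\theta(T)+1\le\gamma/C_\varepsilon$.

**Corollary 4.5:** Consider any sequence of problems in Model L with $KR^2\to0$, or in Model N with $R\to0$. If $\gamma/d^*(\Theta,\gamma)\to\infty$, then

$$\frac{D^*(\Theta,\gamma)}{d^*(\Theta,\gamma)}\longrightarrow1.$$

The dimension, the design and the class $\Theta$ may vary arbitrarily along the sequence.

For independent data, the pre-change mean need not be known if the change does not come too early. The delay guarantee then holds in probability.

**Theorem 4.6:** Let the $Z_t$ be independent, with

$$\mathsf EZ_t=\theta_0+\theta\mathbf 1\{t>\nu\},\qquad \mathsf E\langle v,Z_t-\theta_0\rangle^2\le\omega\|v\|^2.$$

Given $\tau$ as in Theorem 4.3, there is a rule $T$, not depending on $\theta_0$, that satisfies (10) and

$$\mathsf P_\nu\big(T>\nu+(1+\varepsilon)\omega d(\theta)+C_\varepsilon\big)\le\varepsilon$$

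whenever $d(\theta)+1\le\gamma/C_\varepsilon$ and $\nu\ge C_\varepsilon\omega(d(\theta)+1)$.

Some remarks may help in reading these results.

1) Theorems 4.3 and 4.4 compare entire delay functions. If $\tau$ adapts to unknown sparsity, rank or change size, then $T_{\mathrm{PF}}$ inherits this within the stated range.
2) The data are never clipped or truncated. Replacing each factor $1+\langle Z_{k+i},\nabla\rangle/u'$ in (8) by its exponential would simply evaluate $F^u$ at the scaled gradient sum. The robustness comes from taking first-order steps instead. This resembles the implicit regularization caused by finite step sizes [20].
3) In Model L, the converse uses only Gaussian design and Gaussian noise, with noise variance $1$ before the change and $1-\beta^\top\Sigma\beta$ after it. This submodel is thus asymptotically least favorable. If the noise law is known not to change, as in [1], the variance of $y_t$ carries extra information, and Theorem 4.4 does not apply to that narrower model.
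4) We make no optimality claim when the change is comparable to the noise or larger. Also, (8) updates a function, and we give no polynomial-time implementation.

## V. Explicit Results

Corollary 4.5 reduces the heavy-tailed problem to a Gaussian calculation. We give two examples in Model L, with $K$ fixed and $p\to\infty$.

**Corollary 5.1 (dense changes):** Let $\Sigma$ be arbitrary and let the class be $\rho\le\beta^\top\Sigma\beta\le4\rho$, where $\rho\to0$. Let $u_*\in(0,\gamma)$ solve

$$\rho u_*-p\log(1+\rho u_*/p)=2\log(\gamma/u_*).$$

If $A=\log(\gamma/u_*)\to\infty$, then $D^*\sim u_*$. In particular, $D^*\sim2\sqrt{pA}/\rho$ when $A\ll p$, and $D^*\sim2A/\rho$ when $A\gg p$.

**Corollary 5.2 (sparse changes):** Let $\Sigma=I$, $s=\lceil p^{1-a}\rceil$ and $\log\gamma=p^{1-\ell}$, for fixed $0<\ell/2<a<\ell<1$. Let the class consist of vectors with between $s$ and $2s$ nonzero entries, each equal to $\pm\mu$. If $s\mu^2\to0$ and $\log(1/\mu)=O(\log p)$, then

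$$D^*\sim\frac{2r_*\log p}{\mu^2},\qquad r_*=\begin{cases}a-\ell/2,&a\le3\ell/4,\\[2pt] (\sqrt\ell-\sqrt{\ell-a})^2,&a>3\ell/4.\end{cases}$$

The constant $r_*$ is the one found by Chan [4] for independent Gaussian streams, extending the boundary in [21]. What is new is that it stays optimal in regression with dependent covariates having four moments and noise having two.

## VI. Technical Details

### A. Proof of Lemma 4.2

For a function $\varphi$ that is bounded or is a finite sum of exponentials, put $F^\varphi(\theta)=\mathsf E_\theta\varphi(W_u)$ and

$$H_i^\varphi(z_1,\dots,z_i)=\Big[\prod_{j=1}^i\big(1+u^{-1}\langle z_j,\nabla\rangle\big)F^\varphi\Big](0).$$

This is linear in $\varphi$ and affine in each $z_j$. For the given test, $F_i(0)=H^\varphi_i(Z_1,\dots,Z_i)$. We show that every bounded $\varphi$ satisfies

$$\sum_iw_i(u)\,\mathsf E\big[H_i^\varphi(Z_1,\dots,Z_i)^2\mid\mathscr F_0\big]\le\mathsf E_\theta\varphi^2. \tag{11}$$

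The lemma follows by applying (11) to $\varphi$ and $1-\varphi$, since $\varphi^2\le\varphi$ and $(1-\varphi)^2\le1-\varphi$.

*Step 1: replacement.* Since $\|\theta\|\le1$, we may take independent $V_j\sim N(\theta,I-\theta\theta^\top)$, independent of the data. Write

$$H_i^\varphi(Z_1,\dots,Z_{j-1},z,V_{j+1},\dots,V_i)=A+\langle B,z\rangle.$$

Condition on $\mathscr F_{j-1}$ and $V_{j+1},\dots,V_i$. The expected square at $z=Z_j$ is at most $A^2+2A\langle B,\theta\rangle+\|B\|^2$, which is the expected square at $z=V_j$. Taking $j=i,i-1,\dots,1$, we see that it suffices to prove (11) for the $V_j$.

*Step 2: exponentials.* Let $\varphi_v(x)=\exp(\langle v,x\rangle-u\|v\|^2/2)$. Then

$$F^{\varphi_v}(\theta)=e^{u\langle v,\theta\rangle},\qquad H_i^{\varphi_v}=\prod_{j\le i}(1+\langle v,V_j\rangle).$$

Consequently,

$$\begin{aligned}\sum_iw_i(u)\,\mathsf E[H_i^{\varphi_v}H_i^{\varphi_{v'}}]&=\sum_iw_i(u)\big(1+\langle v+v',\theta\rangle+\langle v,v'\rangle\big)^i\\&=e^{u\langle v+v',\theta\rangle+u\langle v,v'\rangle}=\mathsf E_\theta[\varphi_v\varphi_{v'}].\end{aligned}$$

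So (11) holds for the $V_j$, with equality, on the linear span of the $\varphi_v$.

*Step 3: approximation.* By uniqueness of Laplace transforms, this span is dense in $L^2$ of the measure $N(0,uI)+N(u\theta,uI)$. Take $\varphi_n\to\varphi$ in that space. Each derivative of $F^\varphi$ at zero is the inner product of $\varphi$ with a polynomial under $N(0,uI)$. Hence $H_i^{\varphi_n}\to H_i^\varphi$ pointwise. Fatou's lemma gives (11). □

### B. From Stopping Rules to Tests and Back

**Lemma 6.1:** Consider the white noise model, or a model whose observations are independent with law $P_0$ before the change and $P_\theta$ after it. In the second case let $u$ be an integer. If a rule $\tau$ has ARL at least $\gamma$ and delays $d(\theta)$, then for $0<u<\gamma$ there is a test of duration $u$ with level at most $u/\gamma$ and power at least $1-d(\theta)/u$ for all $\theta$.

*Proof:* Some $\nu\in\{0,u,2u,\dots\}$ has $\mathsf P_\infty(\tau>\nu)>0$ and $\mathsf P_\infty(\tau\le\nu+u\mid\tau>\nu)\le u/\gamma$. Otherwise,

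$$1\ge\sum_{j\ge0}\mathsf P_\infty(ju<\tau\le(j+1)u)>\frac u\gamma\sum_{j\ge0}\mathsf P_\infty(\tau>ju)\ge\frac{\mathsf E_\infty\tau}\gamma\ge1.$$

Draw an independent pre-change history conditioned on $\tau>\nu$, and append the data to it. Let the test be the probability, over this history, that $\tau\le\nu+u$. Markov's inequality gives the power bound. □

**Lemma 6.2:** Fix $\delta,b\in(0,1)$. Suppose that a white noise test of duration $u$ has level at most $\alpha$ and power at least $b$ on a subset $\mathcal A$ of the unit ball. Then some test of duration $(1+\delta)u$, depending on finitely many coordinates, has level at most $C(\delta,b)\alpha^{1+\delta/2}$ and power at least $1-\delta$ on $\mathcal A$.

*Proof:* Let $\varphi_j$ be the null conditional expectation of the test $\varphi$ given the first $j$ coordinates. It has the same level. By Cauchy–Schwarz, its power on the unit ball differs from that of $\varphi$ by at most $e^{u/2}\|\varphi_j-\varphi\|_2$, which tends to zero. We may therefore assume finite dimension and power at least $b/2$.

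Regard $\varphi$ as a function of $W_u/\sqrt u$. Put $u'=(1+\delta)u$, $r=(1+\delta)^{-1/2}$ and $\kappa=\delta/(2+\delta)$. Reject when

$$g:=O_r\varphi(W_{u'}/\sqrt{u'})\ge z:=(\delta b/2)^{1/\kappa}.$$

By (5), the level is at most $z^{-2-\delta}\|\varphi\|_2^{2+\delta}\le z^{-2-\delta}\alpha^{1+\delta/2}$.

Under $\theta\in\mathcal A$, the variable $g$ has the law of $O_r[\varphi(\sqrt u\theta+\cdot)](G)$. Since $\varphi^\kappa\ge\varphi$, inequality (6) gives $\mathsf E_\theta g^{-\kappa}\le2/b$. Hence $\mathsf P_\theta(g<z)\le2z^\kappa/b=\delta$. □

These two lemmas, with $b=\delta/(1+\delta)$, prove (7). The next lemma applies in discrete or continuous time.

**Lemma 6.3:** Fix $\delta\in(0,1/20]$, $C>0$, $u_0\ge1/\delta$ and a function $d\ge0$ on $\Theta$. Suppose that each integer power $u$ of $1+\delta$ in $[u_0,c\gamma]$ has a block test of length $n_u\in[u,(1+\delta)^4u]$ with these properties.

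(i) Without a change, each block rejects with probability at most $C(u/\gamma)^{1+\delta/2}$.

(ii) If $d(\theta)\le u/(1+\delta)$, a block starting at $k\ge\nu$ rejects with probability at least $1-8\delta$ given $\mathscr F_k$.

Start blocks at the multiples of $h_u=\lceil\delta u\rceil$, and let $T$ be the first time a rejecting block ends. If $c$ is small enough in terms of $\delta$ and $C$, then $T$ satisfies (10) and has ARL at least $\gamma$. Moreover, whenever $(1+\delta)^2(d(\theta)+u_0)\le c\gamma$,

$$\mathsf E_\nu[(T-\nu)^+\mid\mathscr F_\nu]\le\frac{(1+\delta)^2\{(1+\delta)^4+2\delta\}}{1-8\delta}\,(d(\theta)+u_0). \tag{12}$$

*Proof:* Since $h_u\le2\delta u\le n_u$, at most $n/h_u$ blocks of scale $u$ end by time $n$. Thus

$$\mathsf P_\infty(T\le n)\le\frac{Cn}{\delta\gamma}\sum_u(u/\gamma)^{\delta/2}\le\frac{Cn}{\delta\gamma}\cdot\frac{c^{\delta/2}}{1-(1+\delta)^{-\delta/2}}.$$

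For small $c$ this is at most $n/(2\gamma)$. Then $\mathsf E_\infty T\ge\int_0^{2\gamma}(1-n/(2\gamma))\,dn=\gamma$.

For the delay, take the least power $u\ge\max\{u_0,(1+\delta)d(\theta)\}$. It satisfies $u\le(1+\delta)^2(d(\theta)+u_0)$, so it is an available scale. Consider the first block of this scale starting at or after $\nu$, then the first starting at or after its end, and so on. Each trial takes time at most $n_u+h_u$ and succeeds with conditional probability at least $1-8\delta$. This gives (12). □

### C. Proofs of Lemma 4.1 and Theorems 4.3 and 4.6

By the scaling in Section III, we may take $\omega=1$. Without a change, Jensen's inequality and Lemma 4.2 give $\mathsf ES_{u,k}^2\le F^u(0)$. Hence $\mathsf P_\infty(S_{u,k}\ge1/2)\le4F^u(0)$, and (7) yields property (i).

Suppose that $k\ge\nu$ and $d(\theta)\le u/(1+\delta)$. Chebyshev's inequality for the Poisson law gives

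$$\sum_{i>n_u}w_i(u')\le\frac1{\delta^2u'}\le\delta.$$

By Jensen's inequality and Lemma 4.2,

$$\mathsf E[(1-S_{u,k})^2\mid\mathscr F_k]\le1-F^u(\theta)+\delta\le2\delta.$$

So $S_{u,k}<1/2$ has conditional probability at most $8\delta$, which is property (ii). Apply Lemma 6.3 with $u_0=\delta^{-3}$. The factor in (12) tends to one as $\delta\to0$. This proves Lemma 4.1 and Theorem 4.3.

For Theorem 4.6, put $J=\lceil1/\delta\rceil$ and run the construction with $(1+\delta)\omega$ in place of $\omega$. At scale $u$, use only starts $k\ge Jn_u$, and replace $Z_{k+i}$ by

$$Z_{k+i}-\frac1J\sum_{l=1}^JZ_{(i-1)J+l},\qquad1\le i\le n_u.$$

Within a block these vectors are independent. Their mean is zero without a change, and is $\theta$ when $Jn_u\le\nu\le k$. In both cases their second moment is at most $(1+1/J)\omega I$.

The proof of (10) used only a union bound over blocks, so it still applies. For the delay, take the scale chosen in the proof of Lemma 6.3. The assumption on $\nu$ ensures $\nu\ge Jn_u$. The first block starting at or after $\nu$ rejects with probability at least $1-8\delta$, and it ends by time $\nu+h_u+n_u$. Taking $\delta$ small completes the proof. □

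### D. Proof of Theorem 4.4

We restrict attention to an admissible submodel with independent observations of law $P_0$ or $P_\theta$.

- In Model L, the pair $(\Sigma^{-1/2}x,y)$ is centered Gaussian, with marginal covariances $I$ and $1$ and cross-covariance $\theta$.
- In Model N, $y\in\{-1,1\}$ has conditional mean $f(x)$.

Fix $\delta$ and define $\eta$ by $(1+\eta)^4=1+\delta$. Let $Q_\theta$ be the law of $(U,W_U)$ under constant drift $\theta$, where $U$ is an independent exponential time with mean $1+\delta$.

For a finitely supported prior $\pi$ on $\Theta$, write $P_\pi$ and $Q_\pi$ for the mixtures. For $\lambda\in[0,1]$, define

$$\Delta_\lambda(P,P')=\int\frac{(dP-dP')^2}{\lambda\,dP+(1-\lambda)\,dP'}.$$

**Lemma 6.4:** If $R$ is small enough in terms of $\delta$ alone, then $\Delta_\lambda(P_\pi,P_0)\le\Delta_\lambda(Q_\pi,Q_0)$ for all $\pi$ and $\lambda$.

*Proof:* Put

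$$M_k=\iint\langle\theta,\theta'\rangle^k\,d\pi\,d\pi=\Big\|\int\theta^{\otimes k}d\pi\Big\|^2,\qquad H=\sum_{k\ge1}(1+\eta)^kM_k.$$

The series converges for small $R$. We show that $H$ lies between the two sides.

*The regression side.* Let $L_\pi=dP_\pi/dP_0$ and $g=L_\pi-1$. By convexity of $1/x$,

$$\Delta_\lambda(P_\pi,P_0)\le\max\{\mathsf E_0g^2,\ \mathsf E_0[g^2/L_\pi]\}.$$

In Model N, $g=y\bar f(x)$ with $\bar f=\int f\,d\pi$. The two terms are $\mathsf E\bar f^2=M_1$ and $\mathsf E[\bar f^2/(1-\bar f^2)]\le M_1/(1-R^2)$. Both are at most $H$ for small $R$.

In Model L, write $x$ for the whitened covariate. Mehler's formula gives

$$L_\theta=\sum_{k\ge0}\frac{\|\theta\|^k}{k!}\,\mathrm{He}_k\!\Big(\frac{\langle x,\theta\rangle}{\|\theta\|}\Big)\mathrm{He}_k(y).$$

Thus $g$ has only components of even Hermite degree, and the component of degree $2k$ has squared norm $M_k$. In particular, $\mathsf E_0g^2\le H$.

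Choose $q>1$ with $(2q-1)^2=\sqrt{1+\eta}$, and let $q'$ be its conjugate exponent. Hölder's inequality, convexity and (5) give

$$\mathsf E_0[g^2/L_\pi]\le\|1/L_\pi\|_{q'}\|g\|_{2q}^2\le\sup_{\|\theta\|\le R}\|1/L_\theta\|_{q'}\sum_{k\ge1}(1+\eta)^{k/2}M_k.$$

The norm $\|1/L_\theta\|_{q'}$ is given by a two-dimensional Gaussian integral. It depends only on $\|\theta\|$ and tends to one as $\|\theta\|\to0$. For small $R$ the supremum is at most $\sqrt{1+\eta}$, so the right side is at most $H$.

*The white noise side.* Let $r=1/(1+\eta)$ and $\mathcal L_\theta=\exp(\langle\theta,W_U\rangle-U\|\theta\|^2/2)$. Define

$$h=\int(\mathcal L_{r^3\theta}-1)\,d\pi,\qquad\tilde h=\int(\mathcal L_{r^2\theta}-1)\,d\pi.$$

Since $\mathsf EU^k=k!\,r^{-4k}$, we have $\mathsf E_0h=0$ and

$$\mathsf E_\pi h=\sum_{k\ge1}\frac{\mathsf E(r^3U)^k}{k!}M_k=H.$$

Given $U$, we have $h=O_r\tilde h$ as functions of $W_U/\sqrt U$. Now take $2q=1+r^{-2}$, let $q'$ be conjugate to $q$, and put $\kappa=(q'-1)R^2/2$. For $\|\theta\|\le R$, including $\theta=0$, Hölder's inequality and (5) give

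$$\mathsf E_\theta[h^2\mid U]\le e^{\kappa U}\,\mathsf E_0[\tilde h^2\mid U]=e^{\kappa U}\sum_{k\ge1}\frac{(r^4U)^k}{k!}M_k.$$

Averaging over $U$, we obtain for small $R$

$$\mathsf E_\theta h^2\le\sum_{k\ge1}\{1-(1+\delta)\kappa\}^{-k-1}M_k\le H.$$

Finally, the inequality $x^2/m\ge2hx-h^2m$ for $m>0$ yields

$$\Delta_\lambda(Q_\pi,Q_0)\ge2(\mathsf E_\pi h-\mathsf E_0h)-\lambda\mathsf E_\pi h^2-(1-\lambda)\mathsf E_0h^2\ge H.\qquad\square$$

We now prove the theorem. Put $b=\delta/(1+\delta)$ and $u_0=4/(b\delta)^2$. For a scale $u\in[u_0,\gamma/4]$, let

$$n=\lceil u\rceil,\qquad \alpha=n/\gamma,\qquad \mathcal A=\{\theta\in\Theta:D_\theta(T)\le u/(1+\delta)\}.$$

If $\mathcal A$ is empty, use the test that never rejects at this scale. Otherwise, Lemma 6.1 gives a test $\varphi$ of $n$ regression observations with level at most $\alpha$ and power at least $b$ on $\mathcal A$.

*Step 1: comparison for a fixed prior.* Fix a finitely supported prior on $\mathcal A$. For an experiment with $n$ observations, let $P$ be the mixture density and let $N$ be $\alpha^{-1}$ times the null density. Set

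$$\mathcal J=\int\frac{P^2}{P+N}=1-\int\frac{PN}{P+N}.$$

In the regression experiment, taking $h=b\varphi/2$ gives

$$\mathcal J\ge\int\{2hP-h^2(P+N)\}\ge b^2/2.$$

Replace the observations one at a time by observations from $(Q_\theta)$. We claim that $\mathcal J$ never decreases. Fix the other $n-1$ observations. Let $P'$ and $N'$ be the marginals of $P$ and $N$ at those observations, let $\pi$ be the posterior of $\theta$, and put $\lambda=P'/(P'+N')$. Integrating over the remaining observation gives

$$\int\frac{PN}{P+N}=\frac{P'N'}{P'+N'}\big\{1-\lambda(1-\lambda)\Delta_\lambda(P_\pi,P_0)\big\}.$$

After the replacement, the same identity holds with $Q$ in place of $P$ inside $\Delta_\lambda$. Lemma 6.4 proves the claim.

After all $n$ replacements, the test $P/(P+N)$ has average power $\mathcal J\ge b^2/2$. Its level is $\alpha\int PN/(P+N)\le\alpha$.

*Step 2: a fixed duration.* The $n$ new observations can be read as consecutive increments of one white noise path. By Chebyshev's inequality, their total duration exceeds $(1+\delta)^2n$ with probability at most $1/(\delta^2n)\le b^2/4$. Do not reject in that event. We obtain a test of duration $(1+\delta)^2n$ with level at most $\alpha$ and average power at least $b^2/4$.

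*Step 3: uniformity.* Tests of this duration and level form a convex, weakly compact subset of the null $L^2$ space. Average power is affine in both the test and the prior, and it is weakly continuous in the test. The minimax theorem [22] therefore gives a single test with power at least $b^2/4$ throughout $\mathcal A$.

Lemma 6.2 turns it into a test of duration $(1+\delta)^3n\le(1+\delta)^4u$, with level at most $C_\delta(u/\gamma)^{1+\delta/2}$ and power at least $1-\delta$ on $\mathcal A$. Apply Lemma 6.3 in continuous time with the function $\theta\mapsto D_\theta(T)$, and take $\delta$ small. □

### E. Proofs of the Corollaries

*Proof of Corollary 4.5:* For $2d^*<u<\gamma$, Lemma 6.1 gives a test with level at most $u/\gamma$ and power at least $1/2$. By Cauchy–Schwarz, $1/4\le(u/\gamma)e^{uR^2}$. Letting $u\downarrow2d^*$ shows that $d^*\to\infty$.

Theorem 4.3 now gives $\limsup D^*/d^*\le1$. Hence $\gamma/(D^*+1)\to\infty$, and Theorem 4.4 gives $\liminf D^*/d^*\ge1$. □

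For the two examples, it remains to compute $d^*$. We use two facts, valid when $\gamma/u\to\infty$ and $\Theta$ lies in the unit ball.

**(a)** *If tests of duration $u$ have level $o(u/\gamma)$ and power tending to one uniformly on $\Theta$, then $d^*\le(1+o(1))u$.*

To see this, start the tests at spacing $\delta u$, argue as in Lemma 6.3, and let $\delta\to0$.

**(b)** *Suppose that priors $\pi$ satisfy $\pi(\Theta)\to1$. Let $\mathrm{KL}$ be the divergence of the mixture law of $W_u$ from its null law. If $\limsup\mathrm{KL}/\log(\gamma/u)<1$, then $d^*\ge(1-o(1))u$.*

Indeed, suppose that $d^*<u/(1+\delta)^2$ along a subsequence. Lemmas 6.1 and 6.2 eventually give tests of duration $u$ with level at most $u/\gamma$ and power at least $1-\delta$. Data processing then gives

$$\mathrm{KL}\ge(1-\delta)\pi(\Theta)\log(\gamma/u)-\log2,$$

which is impossible for small $\delta$.

*Proof of Corollary 5.1:* Let $\Lambda(w)=\{w-p\log(1+w/p)\}/2$ and $w=\rho u_*$, so that $\Lambda(w)=A$. The function $\Lambda$ is convex and vanishes at zero. Also $\Lambda(w)\le\min\{w/2,w^2/(4p)\}$, so $w\to\infty$ and $w^2/p\to\infty$.

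At $u=(1+2\delta)u_*$, reject when $\|W_u\|^2/u>p+(1+\delta)w$. By the Chernoff bound, the level is at most

$$e^{-\Lambda((1+\delta)w)}\le e^{-(1+\delta)A}=o(u/\gamma).$$

Under the alternative, the statistic has mean at least $p+(1+2\delta)w$ and variance $O(p+w)=o(w^2)$. So (a) applies.

At $u=(1-2\delta)u_*$, use the prior $N(0,(1+\delta)\rho I/p)$. It concentrates on $\Theta$, and $\mathrm{KL}=\Lambda((1+\delta)\rho u)\le(1-\delta)A$. So (b) applies. Let $\delta\to0$ and use Corollary 4.5. □

*Proof of Corollary 5.2:* For $0<r<\ell$, put $u=2r\log p/\mu^2$, so that $\log(\gamma/u)\sim p^{1-\ell}$. The coordinates $X_j$ of $W_u/\sqrt u$ have mean $0$ or $\pm m$, where $m=\sqrt{2r\log p}$. Define

$$q=\min\{4r,\ell\},\qquad x_0=\sqrt{2q\log p},\qquad\chi=\ell+q-2a-2(\sqrt q-\sqrt r)^2.$$

The function $\chi$ is continuous and increasing in $r$, and it vanishes at $r_*$.

Suppose that $r>r_*$, and count the indices with $|X_j|>x_0$. The null mean of the count is $M=p^{1-q+o(1)}$. Every alternative increases the mean by at least

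$$\Delta=p^{1-a-(\sqrt q-\sqrt r)^2+o(1)}.$$

Thus $\Delta^2/M=p^{1-\ell+\chi+o(1)}$ and, since $q\le\ell$, $\Delta\ge p^{1-\ell+\chi/2+o(1)}$. Reject when the count exceeds $M+\Delta/2$. Bernstein's inequality makes the level at most $1/\gamma$ eventually. The variance of the count is at most its mean, so the power tends to one uniformly. Hence (a) applies.

Suppose that $r<r_*$. Let the coordinates of $\theta$ independently equal $\mu$ with probability $\varpi=3s/(2p)$, and zero otherwise. This prior concentrates on $\Theta$. With $X\sim N(0,1)$, $L=e^{mX-m^2/2}$ and $g=\varpi(L-1)$,

$$\mathrm{KL}=p\,\mathsf E[(1+g)\log(1+g)-g]\le p\,\mathsf E\min\{g^2,\ g\log(1+g)\}.$$

If $4r\le\ell$, this is at most $p\varpi^2e^{m^2}=O(p^{1-\ell+\chi})$.

If $4r>\ell$, then $m<x_0<2m$. The event $X\le x_0$ contributes at most

$$p\varpi^2\big(1+e^{m^2-(2m-x_0)^2/2}\big)=O(p^{1-2a}+p^{1-\ell+\chi}).$$

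On $X>x_0$ we have $0\le g\le\varpi L$ and $\log(1+g)\le mX$. This event contributes at most

$$p\varpi\,\mathsf E[mXL\,\mathbf 1\{X>x_0\}]=p^{1-\ell+\chi/2+o(1)}.$$

Since $\chi<0$ and $2a>\ell$, both cases give $\mathrm{KL}=o(p^{1-\ell})$. Hence (b) applies. Let $r\to r_*$ from both sides and use Corollary 4.5. □
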